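# Global and R-superlinear convergence without smoothing steps for a semi-smooth Newton method in DAE optimal control under uniform non-singularity

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Fischer-Burmeister Newton method for optimal control problems with semi-explicit differential-algebraic equations (DAEs) of index two and mixed control-state constraints. Gerdts and Kunkel showed that every accumulation point of the damped iteration solves the optimality system, provided the inverses of the Newton operators are uniformly bounded in the supremum norm. Their superlinear rate also needs a smoothing step. We keep their search directions and their bound on the inverses, and change only the rule for the scalar step length. The whole sequence then converges R-superlinearly, in the supremum norm, to a solution of the optimality system. No accumulation point, smoothing step or strict complementarity is assumed, and the number of constraints is arbitrary. If the highest derivatives of the data are locally Hölder continuous, the error after $k$ steps is $O(\exp(-ck\log k/\log\log k))$. An example shows that no choice of step lengths in $(0,1]$ improves this bound beyond the value of $c$. For strongly convex linear-quadratic problems with prescribed initial state and one- or two-sided constraints of full rank, we prove the bound on the inverses for every starting point.

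**Keywords** Optimal control · Semi-smooth Newton method · Differential-algebraic equations · Global convergence · Norm gap

**Mathematics Subject Classification** 49M15 · 49J52 · 65K10

## 1 Introduction

Constrained mechanical systems and spatially discretized incompressible flows couple differential equations with algebraic ones. Many such models have the semi-explicit form

$$x'(t)=f(t,x(t),y(t),u(t)),\qquad 0=g(x(t)), \tag{1}$$

with differential variable $x$, algebraic variable $y$ and control $u$. We consider the following problem (OCP):

$$\begin{array}{ll}\text{Minimize}&\displaystyle\int_0^1 f_0(t,x(t),y(t),u(t))\,dt\\[2mm]
\text{w.r.t.}&x\in W^{1,\infty}([0,1],\mathbb R^{n_x}),\ y\in L^\infty([0,1],\mathbb R^{n_y}),\ u\in L^\infty([0,1],\mathbb R^{n_u}),\\[1mm]
\text{s.t.}&(1),\quad \psi(x(0),x(1))=0,\quad c(t,x(t),y(t),u(t))\le0\ \text{ a.e.}\end{array}$$

The maps $g,\psi,c$ have $n_y$, $n_\psi$ and $n_c\ge1$ components. Throughout, $f_0,f,c$ and their derivatives up to order two in $(x,y,u)$ are continuous, $\psi$ is $C^2$, and $g$ is $C^3$. The third derivative of $g$ is needed to write down the Newton operator.

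Gerdts [8] for ordinary differential equations, and Gerdts and Kunkel [10] for (1), use the Fischer-Burmeister function [6] to turn the local minimum principle into an equation $F(z)=0$. They solve it by the iteration

$$z^{k+1}=z^k+\alpha_kd^k,\qquad V_kd^k=-F(z^k),\qquad V_k\in\partial_*F(z^k), \tag{2}$$

with an Armijo rule for the $L^2$-norm of $F$. Their global result [10, Theorem 5] assumes that the $V_k^{-1}$ are uniformly bounded in the supremum norm. It concludes that accumulation points are zeros of $F$, and leaves open whether there are any. The transition to fast convergence [10, Theorem 6] uses a smoothing operator in the sense of Ulbrich [16], because the semi-smoothness estimate has a gap between its two norms. If that operator is the identity, as suggested in [10, Remark 2], one has to assume

$$\|z^k-z_*\|_\infty\le C_S\|z^k-z_*\|_r\quad\text{for all }k\text{ and some }r<\infty. \tag{3}$$

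Several authors have worked on these two difficulties. Inexact and smoothing variants of (2) are due to Chen and Gerdts [3,4]. A line search in Hilbert spaces is studied by Gerdts et al. [9], and a Riccati implementation by Jones et al. [12]. Smoothing steps can be avoided when the problem is rewritten with a projection or a pointwise minimizer of the Hamiltonian, see Hintermüller et al. [11] and Schiela [15]. Wachsmuth [17] stresses that strong accumulation points cannot be taken for granted. For strongly convex problems in Hilbert spaces he proves global and superlinear convergence by passing to the dual. Alphonse et al. [1] obtain global rates for a regularized Newton method for the minimization of differentiable functionals. These last two approaches do not address (2), which applies to nonconvex problems with mixed constraints.

We show that both difficulties can be removed by the choice of the numbers $\alpha_k$ alone. Suppose that the $V_k^{-1}$ are uniformly bounded, or grow only moderately with $\|z^k\|_\infty$. With our step length rule, the whole sequence converges R-superlinearly in the supremum norm to a zero of $F$. For Hölder continuous highest derivatives we find the rate, and we show that its order is optimal for iterations (2) with $\alpha_k\in(0,1]$. The convergence is Q-superlinear if (3) happens to hold. We do not claim a Q-rate in general, nor any new convergence result for the $L^2$ line search of [10].

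The idea is as follows. At time $t$, the remainder of a full step is comparable to the error only if that error is close to one of $n_c$ critical sizes, which depend on $t$. We therefore follow each full step by damped steps until a suitable envelope of the residual has been halved *at almost every $t$*. Each $t$ then passes its critical sizes quickly. This is a pointwise version of the watchdog technique of Chamberlain et al. [2]. We do not need the damping to stop eventually.

Section 2 fixes the notation and collects local estimates. Section 3 gives pointwise bounds for the search direction and verifies uniform non-singularity for a class of linear-quadratic problems. Section 4 contains the algorithm and the main theorems. The lower bound is proved in Section 5.

## 2 The Semi-Smooth Newton Method and Local Estimates

Let $H:=f_0+\lambda_f^\top f+\lambda_g^\top g_x'f+\eta^\top c$ and $\varphi(a,b):=\sqrt{a^2+b^2}-a-b$. The unknown is $z=(x,y,u,\lambda_f,\lambda_g,\eta,\zeta,\sigma)$. Here $x,\lambda_f$ belong to $W^{1,\infty}$, the functions $y,u,\lambda_g,\eta$ belong to $L^\infty$, and $\zeta\in\mathbb R^{n_y}$, $\sigma\in\mathbb R^{n_\psi}$. As in [10], put

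$$F(z):=\begin{pmatrix}x'-f\\ g(x)\\ \lambda_f'+H_x'^\top\\ H_y'^\top\\ H_u'^\top\\ \psi(x(0),x(1))\\ \lambda_f(0)+\psi_{x_0}'^\top\sigma+g_x'(x(0))^\top\zeta\\ \lambda_f(1)-\psi_{x_1}'^\top\sigma\\ \big(\varphi(-c_i,\eta_i)\big)_{i=1,\dots,n_c}\end{pmatrix}.$$

The component $g(x)$ is measured in $W^{1,\infty}$. The equation $F(z)=0$ expresses the local minimum principle of Gerdts [7].

It is convenient to use one space for the domain and the range of $F$. We represent $z$ by

$$v=(x',\lambda_f',y,\lambda_g,u,\eta),\qquad p=(x(0),\lambda_f(0),\zeta,\sigma),$$

and we represent $g(x)$ by $g_x'(x)x'$ and $g(x(0))$. Then $F$ maps

$$X:=L^\infty([0,1],\mathbb R^{n_v})\times\mathbb R^{n_p},\qquad n_v=2n_x+2n_y+n_u+n_c,\quad n_p=2n_x+n_y+n_\psi,$$

into itself. An element $w\in X$ is read as a function of $t$ whose last $n_p$ components are constant. We write $|w(t)|$ for its Euclidean norm and $\|w\|_r$ for its $L^r$-norm. These norms are equivalent to those of the spaces $Z_r$ and $Y_r$ in [10]. Operator norms refer to $\|\cdot\|_\infty$. Inequalities between functions are meant almost everywhere, and $C$ denotes a generic constant.

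Define linear maps by

$$Kz(t):=(p,x(t),\lambda_f(t),x(1),\lambda_f(1)),\qquad Lz(t):=(v(t),Kz(t)).$$

Then $\|Kz\|_\infty\le C\|z\|_1$. Each scalar component of $F(z)(t)$ has one of the forms

$$G_j(t,Lz(t))\qquad\text{or}\qquad\varphi\big(A_i(t,Lz(t))\big),\quad A_i:=(-c_i,\eta_i).$$

The functions $G_j,A_i$ and their derivatives $G_j',A_i'$ in the second argument are continuous. The generalized Jacobian $\partial_*F(z)$ of [10] consists of the operators $V$ for which $Vh$ has the components

$$G_j'\,Lh\qquad\text{and}\qquad\xi_i\cdot A_i'\,Lh,$$

where $\xi_i(t)\in\partial\varphi(A_i(t,Lz(t)))$ is measurable.

Our main tool is the *envelope* of $w\in X$,

$$\langle w\rangle(t):=\big(|w(t)|^2+\|w\|_2^2\big)^{1/2}.$$

It satisfies the triangle inequality pointwise. Moreover,

$$\|w\|_2\le\langle w\rangle,\qquad\|\langle w\rangle\|_2=\sqrt2\,\|w\|_2,\qquad\|w\|_\infty\le\|\langle w\rangle\|_\infty\le\sqrt2\,\|w\|_\infty .$$

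It follows that

$$|Lh|\le C\langle h\rangle,\qquad\text{and}\qquad|w|\le a\langle h\rangle\ \Longrightarrow\ \langle w\rangle\le\sqrt3\,a\langle h\rangle \tag{4}$$

for constants $a\ge 0$. In particular, on bounded subsets of $X$,

$$\langle F(z)-F(\tilde z)\rangle\le C\langle z-\tilde z\rangle. \tag{5}$$

The function $\varphi$ is Lipschitz continuous with constant $1+\sqrt2$. The elements of $\partial\varphi(A)$ are the vectors $\xi=\nu-(1,1)$ with $|\nu|\le1$ and $\nu\cdot A=|A|$. Hence

$$\xi\cdot A=\varphi(A),\qquad\xi\cdot B\le\varphi(B)\quad\text{for all }B\in\mathbb R^2. \tag{6}$$

Also $\xi_1,\xi_2\le0$ and $2-\sqrt2\le|\xi_1+\xi_2|<4$. We call

$$\pi:=\xi_1/(\xi_1+\xi_2)\in[0,1]$$

the *weight* of $\xi$. Thus $\xi$ is a negative multiple of $(\pi,1-\pi)$.

The next lemma quantifies two familiar facts: $\varphi^2$ is smooth, and $\varphi$ is strongly semi-smooth, compare [5,16].

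**Lemma 1** *Let $A,B,A_*\in\mathbb R^2$ and $\xi\in\partial\varphi(A)$. Then*

$$\varphi(A+B)^2\le\varphi(A)^2+2\varphi(A)\,\xi\cdot B+9|B|^2, \tag{7}$$

$$0\le\varphi(A_*)-\varphi(A)-\xi\cdot(A_*-A)\le2\min\Big\{|A_*|,\ \frac{|A-A_*|^2}{|A_*|}\Big\}, \tag{8}$$

*where the minimum is zero if $A_*=0$.*

*Proof* For $A=0$, (7) follows from Lipschitz continuity. For $A\ne0$ we have $\varphi(A+B)-\varphi(A)=\xi\cdot B+r$, where

$$0\le r=|A+B|-|A|-\nu\cdot B\le\frac{|B|^2}{2|A|}.$$

Since $\varphi(A)\le(1+\sqrt2)|A|$, we get $2\varphi(A)r\le(1+\sqrt2)|B|^2$. Adding the bound $(\varphi(A+B)-\varphi(A))^2\le(1+\sqrt2)^2|B|^2$ gives (7).

By (6), the middle term of (8) equals $|A_*|-\nu\cdot A_*\in[0,2|A_*|]$. This settles the cases $A=0$ and $A_*=0$. Otherwise put $\nu_*=A_*/|A_*|$. The middle term then equals $\frac12|A_*|\,|\nu-\nu_*|^2$, and $|\nu-\nu_*|\le2|A-A_*|/|A_*|$. ∎

## 3 Pointwise Bounds for the Search Direction and Uniform Non-Singularity

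We first show that a bound for $V^{-1}$ in the supremum norm already implies a pointwise bound.

**Lemma 2** *Let $\|z\|_\infty\le R$, and let $V\in\partial_*F(z)$ be bijective with $\|V^{-1}\|\le\Gamma$. Then $\langle h\rangle\le C\langle Vh\rangle$ for all $h\in X$, where $C$ depends only on $R$, $\Gamma$ and the data.*

*Proof* Write $h=(v,p)$. The boundary components of $F$ do not involve $v(t)$. Therefore

$$Vh=(Dv,0)+Th,\qquad\|Th\|_\infty\le C\|h\|_1,$$

where $D(t)$ is a bounded measurable $n_v\times n_v$ matrix and $T$ collects the terms containing $Kh$.

Fix $v_0\in\mathbb Q^{n_v}$ and a set $I$ of positive measure. The choice $h=(1_Iv_0,0)$ gives

$$|v_0|\le\Gamma\Big(\operatorname*{ess\,sup}_I|Dv_0|+C\operatorname{meas}(I)|v_0|\Big).$$

If $|Dv_0|\le|v_0|/\Gamma-\varepsilon$ held on a set of positive measure for some $\varepsilon>0$, small subsets $I$ of that set would contradict this inequality. Hence $D(t)$ is invertible with $|D(t)^{-1}|\le\Gamma$ almost everywhere.

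Now let $Vh=w=(w_1,w_2)$ and put $h_1:=(D^{-1}w_1,0)$. Then $V(h-h_1)=(0,w_2)-Th_1$, and the supremum norm of the right-hand side is at most $C\|w\|_2$. Thus $\|h-h_1\|_\infty\le C\|w\|_2$ and $|h|\le\Gamma|w|+C\|w\|_2$. The assertion follows from (4). ∎

In the situation of Lemma 2, let $d=-V^{-1}F(z)$. All points $L(z+\alpha d)(t)$ with $0\le\alpha\le1$, and all $L\tilde z(t)$ with $\|\tilde z\|_\infty\le R$, lie in a ball determined by $R$ and $\Gamma$. Let $\omega$ be the largest of the moduli of continuity of the $G_j'$ and $A_i'$ on this ball, taken uniformly in $t$. It is bounded and nondecreasing, it tends to zero at zero, and $\omega(as)\le(1+a)\omega(s)$.

For a zero $z_*$ of $F$, the *critical sizes* are

$$\delta_i(t):=|A_i(t,Lz_*(t))|,\qquad i=1,\dots,n_c.$$

They may vanish or be arbitrarily small. Finally, let $\chi(s):=\min\{s,1/s\}$ for $s>0$ and $\chi(0):=0$.

**Lemma 3** *Let the assumptions of Lemma 2 hold. Let $F(z)\ne0$, $d=-V^{-1}F(z)$ and $\rho=\langle F(z)\rangle$.*

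*(a) For $0<\alpha\le1$, with $C=C(R,\Gamma)$,*

$$\langle F(z+\alpha d)\rangle\le\big(1-\alpha+C\alpha(\alpha+\omega(\alpha))\big)\rho .$$

*(b) Let $z_*$ be a zero of $F$ with $\|z_*\|_\infty\le R$ and $\langle z-z_*\rangle\le C_*\rho$. Put $\kappa:=\sum_i\chi(\delta_i/\rho)$. Then, with $C=C(R,\Gamma,C_*)$,*

$$\langle F(z+d)\rangle\le C\Big(\kappa\rho+\big(\|\kappa\|_2+\omega(\|\rho\|_\infty)\big)\|\rho\|_\infty\Big).$$

*Proof* (a) Lemma 2 and (4) give $|Ld|\le C\rho$. Let $\tilde F\in X$ have the components

$$G_j+\alpha G_j'Ld=(1-\alpha)G_j\qquad\text{and}\qquad\varphi(A_i+\alpha A_i'Ld).$$

Then $|F(z+\alpha d)-\tilde F|\le C\alpha\omega(\alpha)\rho$. By (4), a bound of the same form holds for the envelope of this difference.

The Newton equation states that $\xi_i\cdot A_i'Ld=-\varphi(A_i)$. So (7) yields

$$|\tilde F|^2\le(1-2\alpha)|F(z)|^2+C\alpha^2\rho^2 .$$

Add to this inequality its integral over $[0,1]$, and use $\|\rho\|_2^2\le2\rho^2$. The result is $\langle\tilde F\rangle^2\le(1-2\alpha+3C\alpha^2)\rho^2$. Now $\sqrt{1+s}\le1+s/2$ and the triangle inequality prove (a).

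(b) Put

$$w:=V(z+d-z_*)=F(z_*)-F(z)-V(z_*-z).$$

We have $|L(z-z_*)|\le C\rho$. Hence the smooth components of $w$ are bounded by $C\omega(\|\rho\|_\infty)\rho$. With $A_{i*}=A_i(\cdot,Lz_*)$, the remaining components are

$$\big[\varphi(A_{i*})-\varphi(A_i)-\xi_i\cdot(A_{i*}-A_i)\big]+\xi_i\cdot\big[A_{i*}-A_i-A_i'L(z_*-z)\big].$$

By (8), the first term is at most $C\chi(\delta_i/\rho)\rho$. The second is bounded like the smooth components. Thus $|w|\le C(\kappa+\omega(\|\rho\|_\infty))\rho$. Finally, (5) and Lemma 2 give

$$\langle F(z+d)\rangle\le C\langle z+d-z_*\rangle\le C\langle w\rangle\le C(|w|+\|w\|_2).\qquad∎$$

Conditions for non-singularity at a given point are discussed in [10, Section 3]. We now describe a class of problems for which no assumption on the iterates is needed.

**Assumption (LQ)** The integrand $f_0$ is at most quadratic in $(x,y,u)$, and $f,g,\psi$ are affine. The inequality constraints are $s_i\ge0$ for $i=1,\dots,n_s$ and, for some or all of these $i$, also $s_i\le\bar s_i$. Here $s(t,x,y,u)$ is affine in $(x,y,u)$ and the $\bar s_i$ are positive constants. Furthermore:

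(i) $M:=g_x'f_y'$ is non-singular on $[0,1]$, the function $\psi$ depends on $x(0)$ only, and $\begin{pmatrix}g_x'\\ \psi_{x_0}'\end{pmatrix}$ is square and non-singular.

(ii) After $(x,y)$ is eliminated by means of (i), the Hessian $Q$ of the cost as a function of $u$ satisfies $(Qu,u)_{L^2}\ge c_0\|u\|_2^2$ with $c_0>0$.

(iii) $S_0:=s_u'-s_y'M^{-1}g_x'f_u'$ has rank $n_s$ on $[0,1]$.

Box constraints on the control are the case $S_0=I$.

**Theorem 1** *Let (LQ) hold. For every $z^0\in X$, all $\alpha_k\in(0,1]$ and all choices of the $V_k$, the operators $V_k$ in (2) are bijective and $\sup_k\|V_k^{-1}\|<\infty$.*

*Proof* *Step 1: reduction.* Denote the multipliers of the lower and upper bounds by $\eta_i$ and $\bar\eta_i$. Put $\bar\eta_i=0$ if there is no upper bound, and let $\mu=\eta-\bar\eta$. Consider the equation $Vh=w$, and use the same letters for the components of $h$.

Differentiate the algebraic equation. By (i), the state equations and the initial conditions then determine $(x,y)$ from $u$ and $w$. Next, the row of $H_y'$ determines $\lambda_g$ in terms of $\lambda_f$, a terminal value problem determines $\lambda_f$, and the condition at $t=0$ determines $(\zeta,\sigma)$. All these maps are bounded in the supremum norm and independent of $V$.

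Let $S$ be the linear part of the map $u\mapsto s$. Testing with solutions of the homogeneous state equation and integrating by parts turns the row of $H_u'$ into $Qu-S^*\mu=w_1$, where $\|w_1\|_\infty\le C\|w\|_\infty$.

The operator $S$ is multiplication by $S_0$ plus a Volterra operator with bounded kernel. The operator $Q$ is multiplication by a bounded matrix $Q_0(t)$ plus an integral operator with bounded kernel. Testing (ii) on small sets gives $Q_0\succeq c_0I$. Since $SS_0^\top(S_0S_0^\top)^{-1}$ is the identity plus a Volterra operator, $S$ maps $L^2$ onto $L^2$. Hence $\|\mu\|_2\le C\|S^*\mu\|_2$.

*Step 2: a uniformly solvable system.* Let $\Pi(t)$ be a measurable diagonal matrix with entries in $[0,1]$. We claim that

$$Qu-S^*\mu=w_1,\qquad\Pi Su+(I-\Pi)\mu=w_2 \tag{9}$$

is uniquely solvable in $L^\infty$, with a bound that does not depend on $\Pi$.

In each component, $w_2$ lies between $Su$ and $\mu$. Therefore $(Su-w_2)\cdot(\mu-w_2)\le0$, and so $\mu\cdot Su\le|w_2|(|Su|+|\mu|)$. This gives

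$$c_0\|u\|_2^2\le\|w_1\|_2\|u\|_2+\|w_2\|_2\big(\|Su\|_2+\|\mu\|_2\big),\qquad\|\mu\|_2\le C\big(\|u\|_2+\|w_1\|_2\big).$$

Thus $\|u\|_2+\|\mu\|_2\le C(\|w_1\|_2+\|w_2\|_2)$.

The integral terms in (9) are now bounded in $L^\infty$. Move them to the right-hand side and repeat the same computation at fixed $t$, with $Q_0(t)$ and $S_0(t)$ in place of $Q$ and $S$. This proves the a priori bound in $L^\infty$. For $\Pi=0$ the system is solvable in $L^2$ by (ii), and the solution is bounded because $Q_0\succeq c_0I$. The method of continuity along $\theta\Pi$, $0\le\theta\le1$, proves the claim.

*Step 3: the Fischer-Burmeister rows.* Fix $i$ and omit it from the notation. Let $\pi,\bar\pi$ be the weights belonging to the two bounds. After normalization, the corresponding rows of $Vh=w$ read

$$\pi Su+(1-\pi)\eta=w_3,\qquad-\bar\pi Su+(1-\bar\pi)\bar\eta=w_4,$$

with $w_3,w_4$ bounded by $C\|w\|_\infty$. If there is no upper bound, put $\bar\pi=w_4=0$. The two rows imply

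$$\big[\pi(1-\bar\pi)+\bar\pi(1-\pi)\big]Su+(1-\pi)(1-\bar\pi)\mu=(1-\bar\pi)w_3-(1-\pi)w_4 . \tag{10}$$

The two coefficients on the left are nonnegative and add up to $1-\pi\bar\pi$.

Suppose that all inequality multipliers of the base point $z$ are at most $B$, where $B>0$. At each $t$, one of the slacks $s$ and $\bar s-s$ of $z$ is at least $\bar s/2$. For that constraint,

$$-\xi_2\ge1-B\,(B^2+\bar s^2/4)^{-1/2}.$$

Hence $\min\{\pi,\bar\pi\}\le1-\vartheta$ for some $\vartheta=\vartheta(B)>0$.

Dividing (10) by $1-\pi\bar\pi\ge\vartheta$ gives a system of the form (9). From its solution, one of $\eta,\bar\eta$ is recovered from the row with the smaller weight and the other from $\mu$. The remaining row then holds by (10). So $V$ is bijective, and $\|V^{-1}\|$ is bounded in terms of $B$.

*Step 4: the multipliers stay bounded above.* All $G_j$ and $A_i$ are affine. By (6), the point $z^+=z+d$ therefore satisfies all smooth equations, together with

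$$\pi s^++(1-\pi)\eta^+=0,\qquad\bar\pi(\bar s-s^+)+(1-\bar\pi)\bar\eta^+=0 .$$

The combination used in (10), now written for $s^+$ and $\mu^+$, has the right-hand side $(1-\pi)\bar\pi\bar s\le(1-\pi\bar\pi)\bar s$. Hence $(u^+,\mu^+)$ solves a system (9) whose right-hand side is bounded independently of $z$. Step 2 gives $\|\mu^+\|_\infty\le C_0$, where $C_0$ depends on the data only.

Where $s^+>0$, we have $\eta^+\le0$ and thus $\bar\eta^+\le C_0$. Where $s^+<\bar s$, we have $\bar\eta^+\le0$ and thus $\eta^+\le C_0$. For a one-sided constraint, $\eta^+=\mu^+$. So all inequality multipliers of $z^+$ are at most $C_0$.

Since $z^{k+1}$ is a convex combination of $z^k$ and $z^k+d^k$, induction shows that Step 3 applies to every iterate with $B=\max\{C_0,\|z^0\|_\infty\}$. ∎

## 4 Globalization

Write $\rho_k:=\langle F(z^k)\rangle$. The iterations are grouped into *cycles*, and cycle $j$ begins at the index $k_j$.

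**Algorithm 1 (Semi-Smooth Newton Method with Pointwise Watchdog)**

(0) Choose $z^0\in X$ and $\beta,\tau\in(0,1)$. Set $k=j=k_0=0$.

(1) If $F(z^k)=0$, stop.

(2) Choose any $V_k\in\partial_*F(z^k)$ and solve $V_kd^k=-F(z^k)$.

(3) If $k=k_j$ and $\|\langle F(z^k+d^k)\rangle\|_\infty\le(j+1)\|\rho_k\|_\infty$, set $\alpha_k=1$ (*free step*). Otherwise let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with

$$\langle F(z^k+\alpha d^k)\rangle\le(1-\tau\alpha)\rho_k\quad\text{a.e. in }[0,1]\qquad(\textit{Armijo step}). \tag{11}$$

(4) Set $z^{k+1}=z^k+\alpha_kd^k$. If $\rho_{k+1}\le\frac12\rho_{k_j}$ a.e., set $k_{j+1}=k+1$ and increase $j$ by one. Increase $k$ by one and go to (1).

Apart from smoothness of the data, our only hypothesis is the following.

**Assumption (H)** Each $V_k$ is bijective and $\|V_k^{-1}\|\le\gamma(\|z^k\|_\infty)$, where $\gamma:[0,\infty)\to(0,\infty)$ is nondecreasing and $\int_0^\infty ds/\gamma(s)=\infty$.

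A constant $\gamma$ gives the bound assumed in [10, Theorem 5]. The integral condition is the one known from global inverse function theorems, see Plastock [13]. Bounding the length of a damped Newton path by the decrease of the residual is also a classical idea, compare Ralph [14].

**Theorem 2** *Let (H) hold. Then Algorithm 1 is well-defined. Either it stops at a zero of $F$, or the whole sequence $\{z^k\}$ converges in $X$ to a zero $z_*$ of $F$. In the second case the step lengths are bounded away from zero, the lengths of the cycles are bounded, and*

$$C^{-1}\rho_k\le\langle z^k-z_*\rangle\le C\rho_k\qquad\text{for all }k. \tag{12}$$

*Proof* By Lemma 3(a), the test (11) holds for all small $\alpha$. So every iteration is well-defined. Suppose that the algorithm does not stop, and put $P_k:=\|\rho_k\|_\infty$.

*Boundedness.* For every cycle that is started we have $P_{k_j}\le2^{-j}P_0$. An Armijo step satisfies $\tau\alpha_kP_k\le P_k-P_{k+1}$, and a free step in cycle $j$ satisfies $P_{k+1}\le(j+1)P_k$. Hence the sum of $\alpha_kP_k$ over cycle $j$, whether the cycle is finite or not, is at most $(1+(j+1)/\tau)2^{-j}P_0$. Consequently,

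$$\sum_k\alpha_kP_k\le(2+4/\tau)P_0 . \tag{13}$$

The function $\Psi(s)=\int_0^sdr/\gamma(r)$ is increasing, concave and unbounded. From

$$\|z^{k+1}\|_\infty\le\|z^k\|_\infty+\gamma(\|z^k\|_\infty)\alpha_kP_k$$

we obtain $\Psi(\|z^{k+1}\|_\infty)\le\Psi(\|z^k\|_\infty)+\alpha_kP_k$. By (13), $R:=\sup_k\|z^k\|_\infty$ is finite. Thus Lemmas 2 and 3 hold at all iterates with the same constants, with $\Gamma=\gamma(R)$.

*Length of the cycles.* Lemma 3(a) now gives a number $\alpha_{\min}>0$ with $\alpha_k\ge\alpha_{\min}$ for all $k$. It also gives a constant $C_1\ge1$ with

$$\langle F(z^k+d^k)\rangle\le C_1\rho_k . \tag{14}$$

The first step of a cycle multiplies the envelope by at most $C_1$. Every further step multiplies it by at most $1-\tau\alpha_{\min}$. So each cycle ends after at most $\bar m$ steps, where $\bar m$ is chosen with $C_1(1-\tau\alpha_{\min})^{\bar m-1}\le\frac12$.

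*Convergence.* Let $k$ belong to cycle $j$. Then $\rho_{k_{j+1}}\le\rho_k$. For $k=k_j$ this is the test in step (4), and otherwise it holds because only Armijo steps remain in the cycle. Therefore $\rho_l\le C_1\rho_k$ for $l\ge k$ in cycle $j$, and $\rho_l\le C_12^{-(i-j-1)}\rho_k$ for $l$ in a cycle $i>j$. Summing and using Lemma 2, we find

$$\sum_{l\ge k}\langle d^l\rangle\le C\sum_{l\ge k}\rho_l\le3C\bar mC_1\rho_k .$$

The same estimates hold for the supremum norms of the terms. Hence $z^k$ converges in $X$ to some $z_*$, and the upper bound in (12) holds. Since $P_k\to0$, we have $F(z_*)=0$. The lower bound in (12) follows from (5). ∎

*Remark 1* Suppose that all elements of $\partial_*F(z)$ have inverses bounded by $\Gamma$ for all $z$ in the closed ball of radius $\Gamma(2+4/\tau)P_0$ around $z^0$. By (13) and induction, the iterates stay in this ball, so (H) holds. This applies to all starting points close to a zero near which the generalized Jacobians are uniformly non-singular.

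The rate of convergence rests on a counting argument.

**Lemma 4** *Let $\delta_1,\dots,\delta_n\ge0$ and $m\ge1$. Let $r_0,\dots,r_m>0$ satisfy $r_{l+1}\le r_l/2$, and put $\kappa_l=\sum_i\chi(\delta_i/r_l)$.*

*(a) We have $\sum_l\kappa_l\le4n$.*

*(b) If also $r_{l+1}\le C\kappa_lr_l$ for all $l<m$, with $C\ge1$, then*

$$r_m\le2^{-2^{m/n_0-1}}r_0,\qquad n_0:=n\big(4\log_2(Cn)+5\big).$$

*Proof* (a) Fix $i$ with $\delta_i>0$. The terms with $r_l\ge\delta_i$ are dominated by a geometric series with sum 2. The same is true for the terms with $r_l<\delta_i$.

(b) Let $B=\log_2(Cn)$ and $\mathcal D=\{\log_2\delta_i:\delta_i>0\}$. Put $s_l=\log_2(r_l/r_{l+1})\ge1$. Since $\kappa_l\le n2^{-\operatorname{dist}(\log_2r_l,\mathcal D)}$, the assumption gives

$$\operatorname{dist}(\log_2r_l,\mathcal D)\le s_l+B\le(1+B)s_l .$$

For an integer $a\ge0$, consider the indices $l<m$ with $2^a\le s_l<2^{a+1}$. The corresponding points $\log_2r_l$ have mutual distances of at least $2^a$. They lie in at most $n$ intervals of length $(1+B)2^{a+2}$. So there are at most $n(4B+5)=n_0$ such indices.

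Only values of $a$ with $2^a\le\log_2(r_0/r_m)$ occur. Hence $m\le n_0(1+\log_2\log_2(r_0/r_m))$, which is the assertion. ∎

**Theorem 3** *Let (H) hold, and suppose that Algorithm 1 does not stop. Then the convergence is R-superlinear:*

$$\lim_{k\to\infty}\|z^k-z_*\|_\infty^{1/k}=0 .$$

*Suppose in addition that the second derivatives of $f_0,f,c,\psi$ and the third derivative of $g$ are locally Hölder continuous, uniformly in $t$. Then there is $c>0$ such that, for all large $k$,*

$$\|z^k-z_*\|_\infty\le\exp\Big(-c\,\frac{k\log k}{\log\log k}\Big). \tag{15}$$

*By (12), the residuals $\|F(z^k)\|_\infty$ converge at the same rates.*

*Proof* Put

$$r_j:=\rho_{k_j},\qquad N_j:=\|r_j\|_\infty,\qquad\kappa_j:=\sum_i\chi(\delta_i/r_j),\qquad\varepsilon_j:=\|\kappa_j\|_2+\omega(N_j).$$

We have $0<r_{j+1}\le r_j/2$ and $\kappa_j\le n_c$. Lemma 4(a), applied at almost every $t$, gives

$$\sum_j\|\kappa_j\|_2^2\le n_c\int_0^1\sum_j\kappa_j\,dt\le4n_c^2 . \tag{16}$$

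In particular, $\varepsilon_j\to0$.

By (14), there is an index $j_0$ such that every cycle $j\ge j_0$ begins with a free step. The remaining steps of the cycle decrease the envelope. So (12) and Lemma 3(b) give a constant $C_2\ge1$ with

$$r_{j+1}\le\rho_{k_j+1}\le C_2(\kappa_jr_j+\varepsilon_jN_j),\qquad j\ge j_0 . \tag{17}$$

Fix $j\ge j_0$ and $m\ge1$, and fix $t$ outside the countably many exceptional null sets. There are two cases.

- Suppose that $\kappa_l(t)r_l(t)\le\varepsilon_lN_l$ for some $l$ with $j\le l<j+m$. Then $r_{j+m}(t)\le r_{l+1}(t)\le2C_2\varepsilon_lN_j$.
- Otherwise $r_{l+1}(t)\le2C_2\kappa_l(t)r_l(t)$ for all these $l$. Then Lemma 4(b) applies with $n=n_c$ and $C=2C_2$.

The number $n_0$ in Lemma 4 does not depend on $t$. Therefore

$$N_{j+m}\le\max\Big\{2C_2\max_{j\le l<j+m}\varepsilon_l,\ \ 2^{-2^{m/n_0-1}}\Big\}N_j . \tag{18}$$

For fixed $m$, the second entry of the maximum dominates once $j$ is large. Hence

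$$\limsup_{j\to\infty}N_j^{1/j}\le2^{-2^{m/n_0-1}/m}.$$

Letting $m\to\infty$ shows that $N_j^{1/j}\to0$. If $k$ belongs to cycle $j$, then

$$\|z^k-z_*\|_\infty\le CN_j\qquad\text{and}\qquad k<\bar m(j+1). \tag{19}$$

This proves the first assertion.

Under the Hölder condition we have $\omega(s)\le Cs^a$ for some $a>0$. Since $N_j\le2^{-j}N_0$, (16) implies $\sum_j\varepsilon_j^2<\infty$. For large $J$ put

$$m=\lceil n_0(1+\log_2\log_2J)\rceil,\qquad q=\lfloor(J-j_0)/m\rfloor .$$

Then the second entry of the maximum in (18) is at most $1/J$.

Apply (18) to the $q$ consecutive blocks of length $m$ that start at $j_0$. The square of the factor belonging to a block is at most $J^{-2}+4C_2^2\sum_l\varepsilon_l^2$, where the sum runs over that block. These $q$ numbers add up to at most a constant $C_3$ that does not depend on $J$. The inequality of arithmetic and geometric means now yields

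$$N_J\le(C_3/q)^{q/2}N_{j_0}.$$

Since $q$ is of order $J/\log\log J$, we obtain $N_J\le\exp(-c'J\log J/\log\log J)$ for some $c'>0$ and all large $J$. Together with (19), this proves (15). ∎

**Corollary 1** *Under (LQ), Algorithm 1 converges from every $z^0\in X$ to a zero of $F$, whose primal part is the unique minimizer of OCP. It either stops after finitely many steps or satisfies (15).*

*Proof* Theorem 1 gives (H), so Theorems 2 and 3 apply. The problem is strongly convex in $u$. Hence the optimality conditions are sufficient and the minimizer is unique. ∎

Under the additional assumption (3), we recover the conclusion of [10, Theorem 6].

**Corollary 2** *Let (H) hold, and suppose that Algorithm 1 does not stop. If (3) holds, then $\alpha_k=1$ for all large $k$ and the convergence is Q-superlinear.*

*Proof* By Hölder's inequality and interpolation, (3) implies the same inequality with $r=2$. By (12), it follows that $\|\rho_k\|_\infty\le C\|F(z^k)\|_2$ for all $k$. Taking $L^2$-norms in (17) gives $\|\rho_{k_j+1}\|_2\le2C_2\varepsilon_jN_j$. Therefore

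$$\|\rho_{k_j+1}\|_\infty\le C\varepsilon_jN_j\le C'\varepsilon_j\|F(z^{k_j})\|_2\le C'\varepsilon_jr_j\quad\text{a.e.}$$

So every late cycle consists of a single free step, and $P_{k+1}/P_k\to0$. Now use (12). ∎

## 5 Computational Issues and a Worst-Case Example

Each iteration of Algorithm 1 solves the same linear DAE boundary value problem as in [10]. The line search needs the residual function and one integral of its square, and the function $\rho_{k_j}$ has to be stored. Integrating the square of (11) shows that Armijo steps also decrease the $L^2$ merit function of [10]. Our analysis concerns the iteration in function space. We do not study discretization errors or report numerical experiments.

It remains to show that the order in (15) is optimal. Let

$$\delta(t):=\exp(-1/t),\qquad\delta(0):=0,\qquad q(t):=\delta(t)-\tfrac12\int_0^1\delta(s)\,ds,$$

and consider the problem

$$\text{Minimize}\quad\int_0^1\Big(\tfrac12u^2-qu-\tfrac12xu\Big)dt\qquad\text{s.t.}\quad x'=u,\quad x(0)=0,\quad u\ge0 . \tag{20}$$

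The data are $C^\infty$. We have $Qu=u-\frac12\int_0^1u\,dt$, so (LQ) holds with $n_y=0$ and $c_0=\frac12$. The solution is $u_*=\delta$, $\eta_*=0$. Let $z^0$ have $\eta^0=-q$ and all other components equal to zero.

One may append the index-two block $x_2'=y$, $0=x_2$, or replace $t$ by a clock state. If the new states are initialized exactly, the iterates $u^k$ below do not change.

**Theorem 4** *Apply (2) to problem (20), starting from this $z^0$, with arbitrary $V_k\in\partial_*F(z^k)$ and arbitrary $\alpha_k\in(0,1]$. Then, for all sufficiently large $k$,*

$$\|u^k-u_*\|_\infty\ge\|u^k-u_*\|_1\ge\exp\Big(-8\,\frac{k\log k}{\log\log k}\Big).$$

*Proof* The iteration is well-defined by Theorem 1. The smooth components of $F$ are affine and vanish at $z^0$, so they vanish at every iterate. Hence $\eta^k=Qu^k-q$. With $e^k:=\delta-u^k$ and $E_k:=\int_0^1e^k\,dt$, this means

$$A^k:=(u^k,\eta^k)=\big(\delta-e^k,\ \tfrac12E_k-e^k\big).$$

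Let $\pi_k(t)$ be the weight of the subgradient $\xi^k(t)$ used in $V_k$.

*Step 1: monotonicity.* This step follows the classical argument for Newton's method with M-matrices, compare [11]. We show by induction that $\varphi(A^k)\ge0$. This is true for $k=0$, because $u^0=0$.

Mark the quantities belonging to $z^k+d^k$ by $+$. By (6), $\xi^k\cdot A^k\ge0$ and $\xi^k\cdot A^+=0$. These relations read

$$e^k\ge\pi_k\delta+\tfrac12(1-\pi_k)E_k,\qquad e^+=\pi_k\delta+\tfrac12(1-\pi_k)E^+ .$$

Integrating the equation gives $E^+\ge0$. Integrating the difference of the two relations gives $E_k\ge E^+$, and then $e^k\ge e^+$. Since $e^{k+1}$ lies between $e^k$ and $e^+$, we conclude that

$$e^k\ge e^{k+1}\ge\pi_k\delta\ge0 . \tag{21}$$

Moreover, $\xi^k\cdot A^{k+1}=(1-\alpha_k)\varphi(A^k)\ge0$. By (6), this gives $\varphi(A^{k+1})\ge0$ and completes the induction. It also gives

$$\pi_ku^{k+1}+(1-\pi_k)\eta^{k+1}\le0 . \tag{22}$$

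*Step 2: the weights cannot decrease quickly.* We have $u^k-\eta^k=\delta-\frac12E_k$. So $A^k(t)=0$ for at most one $t$.

Where $\delta<\frac12E_k$, we have $u^k<\eta^k$. Since $\varphi<0$ on the open positive quadrant, it follows that $u^k\le0$ there. Thus $-\xi_1^k\ge1$, and

$$\pi_k\ge\tfrac14\qquad\text{where }\delta<\tfrac12E_k . \tag{23}$$

Next write $A^{k+1}/|A^{k+1}|=(\cos\theta,\sin\theta)$, so that $\pi_{k+1}\ge(1-\cos\theta)/4$. If $\cos\theta\le\frac12$, then $\pi_{k+1}\ge\frac18$. Otherwise (22) gives $|\sin\theta|\ge\pi_k/2$, and $1-\cos\theta\ge\frac12\sin^2\theta\ge\pi_k^2/8$. In both cases $\pi_{k+1}\ge\pi_k^2/32$. Iterating this and using (23), we get for all $\ell\ge0$

$$\pi_{k+\ell}\ge128^{-2^\ell}\ge\exp(-5\cdot2^\ell)\qquad\text{where }\delta<\tfrac12E_k . \tag{24}$$

*Step 3: the recursion.* By (21) and (23), all $E_k$ are positive. The numbers $\Lambda_k:=\log(2/E_k)$ are nondecreasing, and $\Lambda_0>1$. The set in (24) is the interval $[0,1/\Lambda_k)$. Integrating (21) over $(1/(\Lambda_k+1),1/\Lambda_k)$ gives

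$$E_{k+\ell+1}\ge\exp(-5\cdot2^\ell)\,\frac{\exp(-\Lambda_k-1)}{(\Lambda_k+1)^2}.$$

Hence

$$\Lambda_{k+\ell+1}\le\Lambda_k+2\log(\Lambda_k+1)+5\cdot2^\ell+2 .$$

Fix a large integer $n$ and choose $\ell=\lfloor\log_2\log n\rfloor$. As long as $\Lambda_k+1\le n^2$, a block of $\ell+1$ steps increases $\Lambda_k$ by at most $11\log n$. For large $n$ we have $\Lambda_0+11n\log n+1\le n^2$, so this condition persists for the first $n$ blocks. Therefore

$$\Lambda_n\le\Lambda_0+11\log n\,\Big(\frac{n}{\log_2\log n}+1\Big).$$

Since $11\log2<8$ and $\|e^n\|_1=E_n\ge\exp(-\Lambda_n)$, the theorem follows. ∎

*Remark 2* The example also shows that (3) is a real restriction. By (21) and (23), $\|e^{k+1}\|_\infty\ge E_k/8$. The error $z^k-z_*$ is a linear image of $e^k$ that is bounded in every $L^r$, and it contains $-e^k$ as a component. So (3) and interpolation would give $\|e^k\|_\infty\le CE_k$, and the convergence would be at best linear. Thus no superlinearly convergent run of (2) in Theorem 4 satisfies (3). Algorithm 1 nevertheless converges R-superlinearly on this problem, by Corollary 1, and its rate is optimal up to the constant in the exponent.
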